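# Limits of Synchronization Engineering: Optimal Clustering Rates for Weakly Driven Stuart–Landau Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how strongly a weak, real, additive common signal can hold identical, noiseless Stuart–Landau oscillators in $n\ge2$ clusters. Suppose that the signal has amplitude at most $\epsilon$ and that the cluster phases stay within $\delta$ of a rotating regular polygon. For fixed $n$ and oscillator parameters, and small $\epsilon\le\delta$, the best contraction rate is of order $\epsilon^2\delta^{\lceil\log_2(n-1)\rceil}$. The upper bound covers every feedback law, and a periodic open-loop signal attains it. For rigid states, whose clusters follow one another around a single loop at equal time lags, the best order is $\epsilon^n$, and polynomial delayed feedback attains it. At tolerance $\delta\sim\epsilon$, rigid states thus have the optimal order exactly when $n\le4$. For separated clusters with no tolerance imposed, we bound the sum of the rates by the signal power, with an asymptotically sharp constant.

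**A mild signal shared by a population of oscillators can divide it into synchronized groups. The usual design needs higher harmonics in the phase response function, and the Stuart–Landau oscillator has none. We show that any number of groups can nevertheless be stabilized in this model, and we find the best possible order of their stability. Up to four groups, a steadily rotating pattern is as good as any pattern of comparable regularity. From five groups on, it is better to let the pattern deform slightly and slowly.**

## I. INTRODUCTION

Kori, Rusin, Kiss, and Hudson [1,2] developed a method for designing collective dynamics through polynomial, delayed global feedback, and used it to produce one to four clusters. The method rests on the first order phase model. In that model a balanced $n$ cluster state can be linearly stable only if the phase response function has a harmonic whose order is a nonzero multiple of $n$ [3]. Reference [1] accordingly names the Stuart–Landau oscillator as a limitation. The obstacle is not specific to their feedback: a common signal moves sinusoidally responding phases by Möbius maps, which preserve cross ratios [4,5].

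Several ways around the obstacle are known. Corrections to the Hopf normal form restore higher harmonics [6]. Strong coupling produces amplitude clusters [7]. Phase reduction beyond first order generates further harmonics, and has been used to study clusters for given couplings [8,9] and to design couplings [10]. Optimal subharmonic signals have been derived within the first order model [11]. To our knowledge, the best clustering rate over all weak signals has not been determined for this oscillator.

We determine its order for every $n$, using three established ideas. Resonances of order $n$ first appear at order $n$ in a sinusoidal perturbation, as in Arnold's analysis of tongue widths [12]. Commutators generate motions that are not directly available, as in ensemble control and nonholonomic motion planning [13,14]. Finally, our bounds start from the cyclic product of chord lengths used by Watanabe and Strogatz [4].

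Section II states the results, and Sec. III derives a phase model of arbitrary order. The main bound is proved in Sec. IV and attained in Sec. V. Section VI and the Appendix treat polynomial feedback. Section VII treats unrestricted cluster motion.

## II. GENERAL SETTING AND RESULTS

Each oscillator obeys
$$
\dot A=i\omega A+b(1-|A|^2)A+p(t),\qquad b=1+ic, \tag{1}
$$
with $\omega>0$ and $c$ real. The common signal $p$ is real and piecewise continuous, and $|p|\le\epsilon$. It may come from any controller. Its power is
$$
\mathcal P=\limsup_{t\to\infty}\frac1t\int_0^tp^2\,dt'\le\epsilon^2 .
$$
We introduce amplitude and phase coordinates by $A=(1+\sigma)^{-b/2}e^{i\phi}$.

An *$n$ cluster state* consists of solutions $A_0,\dots,A_{n-1}$ under the same signal. They are defined for all real $t$, as on an attractor, they satisfy $|\sigma_j|\le1/2$, and their mutual distances are bounded away from zero.

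Two members of a cluster receive the same signal. Whatever the feedback law, their infinitesimal difference therefore obeys the variational equation of (1) with $p$ held fixed. If $\mathbf M_j(t)$ is its fundamental matrix along $A_j$, the *contraction rate* of cluster $j$ is
$$
\lambda_j=\liminf_{t\to\infty}\Big(-\frac1t\ln\|\mathbf M_j(t)\|\Big).
$$

The state is *$\delta$-balanced* if at each time there is an angle $\theta$ with $|\phi_j-\theta-2\pi j/n|\le\delta$ for all $j$. Let $\Lambda_n(\epsilon,\delta)$ be the supremum of $\min_j\lambda_j$ over all admissible signals and all $\delta$-balanced states. Unless stated otherwise, $n\ge2$, $\omega$, and $c$ are fixed, and constants may depend on them.

**Result 1.** *Let $L=\lceil\log_2(n-1)\rceil$. There are $C,\delta_0>0$ such that, for $0<\epsilon\le\delta\le\delta_0$,*
$$
C^{-1}\epsilon^2\delta^L\le\Lambda_n(\epsilon,\delta)\le C\epsilon^2\delta^L . \tag{2}
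$$
*The lower bound is attained by a periodic open-loop signal.*

The state is *rigid* if $A_j(t)=A_0(t+jT/n)$, where $A_0$ has period $T$ and winds once around the origin per period. These are the counterparts in Eq. (1) of the balanced states of Ref. [1]. They are $O(\epsilon)$-balanced, and all their clusters have the same rate $\lambda$. With $x_i=\operatorname{Re}A_i$, the feedback of Ref. [1] for $N$ oscillators is
$$
p(t)=\frac KN\sum_{i=1}^N\sum_{d=0}^Sk_d\,x_i(t-\tau_d)^d . \tag{3}
$$

**Result 2.** *(i) For small $\epsilon$, every rigid state has $|\lambda|\le C\epsilon^n$.*

*(ii) There are $S$, $k_d$, $\tau_d\ge0$, and $\lambda_*>0$ with the following property. For all small $K>0$ and all $N$ divisible by $n$, the system (1), (3) has an orbitally asymptotically stable rigid state with equally populated clusters, $\sup|p|=O(K)$, and $\lambda=\lambda_*K^n+O(K^{n+1})$. For given $n$ and $c$, the order $S=n$ suffices for all but finitely many $\omega$.*

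At tolerance $\delta\sim\epsilon$, the best rates are therefore the following powers of $\epsilon$.

| $n$ | 2 | 3 | 4 | 5 | 9 | 17 |
|---|---|---|---|---|---|---|
| Rigid states | 2 | 3 | 4 | 5 | 9 | 17 |
| All $\delta$-balanced states | 2 | 3 | 4 | 4 | 5 | 6 |

For the last result, define
$$
\kappa=\sup_u\Big|\frac12\iint e^{-2|t-t'|-i\omega(t+t')}u(t)u(t')\,dt\,dt'\Big|, \tag{4}
$$
where $u$ ranges over real functions of unit norm in $L^2(\mathbb R)$. Young's inequality gives $\kappa\le1/2$, and long trains of $\cos\omega t$ give $\kappa\ge1/4$.

**Result 3.** *For small $\epsilon$, every cluster state with $n\ge2$ satisfies*
$$
\sum_j\lambda_j\le\big(2|b|^2\kappa+C\sqrt\epsilon\big)\mathcal P, \tag{5}
$$
*with $C$ and the range of $\epsilon$ independent of $n$. Conversely, fix $n\ge2$ and $0<\kappa'<\kappa$. For all sufficiently small $\epsilon$, some periodic signal has an $n$ cluster state with $\lambda_j\ge2|b|^2\kappa'\mathcal P/n>0$ for every $j$.*

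## III. PHASE MODEL OF ARBITRARY ORDER

In the coordinates $(\sigma,\phi)$, Eq. (1) reads
$$
\dot\sigma=-2\sigma+pU,\qquad\dot\phi=\omega+pV, \tag{6}
$$
where
$$
U=-2(1+\sigma)\operatorname{Re}\frac1A,\qquad V=\operatorname{Im}\frac{\bar b}A,\qquad\frac1A=(1+\sigma)^{b/2}e^{-i\phi}.
$$
The phase response function is $Z(\phi)=\operatorname{Im}(\bar be^{-i\phi})$. Let $\mathcal T_d$ be the space of real trigonometric polynomials of degree at most $d$, and put
$$
\mu(t)=\int_{-\infty}^te^{-(t-t')}|p(t')|\,dt',\qquad
\eta(t)=\int_{-\infty}^te^{(i\omega-2)(t-t')}p(t')\,dt' .
$$
Note that $|\eta|\le\mu\le\epsilon$ and $\int_0^t|p|\mu\le\int_0^tp^2+O(1)$.

For fixed $r\ge2$ and small $\epsilon$, three properties hold.

**(i)** All solutions with $|\sigma|\le1/2$ for all time lie on an invariant graph $\sigma=\Sigma(\phi,t)$ determined by the past of $p$. On it,
$$
\dot\phi=\omega+v(\phi,t),\qquad\ln\|\mathbf M(t)\|=\int_0^t\partial_\phi v\,dt'+O(1). \tag{7}
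$$

**(ii)** In the $C^2$ norm in $\phi$,
$$
v=\sum_{d=1}^rv_d+O(\epsilon^{r-1}|p|\mu),\qquad v_d(\cdot,t)\in\mathcal T_d . \tag{8}
$$
Here $v_d=O(\epsilon^{d-2}|p|\mu)$ for $d\ge2$, and
$$
v_1=pZ,\qquad v_2=-\tfrac12|b|^2p\operatorname{Im}\big(\eta e^{-2i\phi}-\eta\big). \tag{9}
$$

**(iii)** If two signals agree on $[t_0,t]$, their functions $v_d(\cdot,t)$ differ by $O(e^{-(t-t_0)})$.

To prove (i), note that a graph is invariant when
$$
(\partial_t+\omega\partial_\phi+2)\Sigma=p\,\big[U(\Sigma,\phi)-V(\Sigma,\phi)\partial_\phi\Sigma\big]. \tag{10}
$$
Start from $\Sigma=0$ at time $t_0$ and fix a large $m$. As long as $\|\Sigma\|_{C^m}\le1/2$, each derivative $y=\partial_\phi^k\Sigma$ with $k\le m$ obeys $\dot y=-2y+O(\epsilon)$ along trajectories. Hence the graph persists and $\|\Sigma\|_{C^m}=O(\epsilon)$.

For any solution in the annulus, the distance $y=\sigma-\Sigma(\phi,t)$ obeys $\dot y=(-2+O(\epsilon))y$. The graphs therefore converge as $t_0\to-\infty$, and the limit contains every solution described in (i). In the coordinates $(y,\phi)$ the variational equation is triangular, with diagonal entries $-2+O(\epsilon)$ and $\partial_\phi v=O(\epsilon)$. This gives Eq. (7), with $v=pV(\Sigma,\phi)$.

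For (ii), expand Eq. (10) in terms $\Sigma_d$ homogeneous of degree $d$ in $p$. Both $U$ and $V$ are pure first harmonics at fixed $\sigma$. Each source term for $\Sigma_d$ is thus $p$ times a first harmonic times a product of lower terms, or their derivatives, of total degree $d-1$. Integration against the kernel $e^{-2(t-t')}$ along the lines $\phi-\omega t=\text{const}$ gives, by induction,
$$
\Sigma_d\in\mathcal T_d,\qquad\Sigma_d=O(\epsilon^{d-1}\mu),\qquad\Sigma-\sum_{k\le d}\Sigma_k=O(\epsilon^d\mu).
$$
The last estimate loses one derivative per step, which is harmless for large $m$. In particular $\Sigma_1=-2\operatorname{Re}(\eta e^{-i\phi})$. Substitution in $v$ yields Eqs. (8) and (9). The same induction, applied to the difference between two signals, yields (iii).

## IV. LIMIT ON THE CLUSTERING RATE

The sum of the contraction rates is controlled by the contraction of volume in the space of cluster phases. We construct a volume that the motion nearly preserves.

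### A. Volume identity

For a function $X(\phi)$, let $\hat X=\sum_jX(\phi_j)\partial_{\phi_j}$. The bracket of two such fields corresponds to $[X,Y]=XY'-YX'$. Since
$$
[e^{ik\phi},e^{il\phi}]=i(l-k)e^{i(k+l)\phi},
$$
the brackets of elements of $\mathcal T_d$ span $\mathcal T_{2d-1}$. Thus the spaces $\mathcal D_k=\mathcal T_{2^k+1}$ satisfy
$$
\mathcal D_0=\mathcal T_2,\qquad\operatorname{span}[\mathcal D_k,\mathcal D_k]=\mathcal D_{k+1}. \tag{11}
$$
The number $L$ is the first level that contains $\sin n\phi$.

For a smooth function $F$ of the cluster phases, define
$$
\beta_F(X)=\sum_jX'(\phi_j)-\hat XF .
$$
This is the divergence of $\hat X$ with respect to the density $e^{-F}$, so
$$
\beta_F([X,Y])=\hat X\beta_F(Y)-\hat Y\beta_F(X). \tag{12}
$$
If $F$ stays bounded along a cluster state, Eq. (7) gives
$$
\sum_j\lambda_j\le\limsup_{t\to\infty}\frac1t\Big|\int_0^t\beta_F(\omega+v)\,dt'\Big|. \tag{13}
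$$

Label the clusters in cyclic order, with indices modulo $n$. Put $z_j=e^{-i\phi_j}$ and $\Phi=\sum_j\ln|z_{j+1}-z_j|$. Then
$$
\beta_\Phi(X)=\frac12\sum_j\Big[X'(\phi_j)+X'(\phi_{j+1})-\big(X(\phi_{j+1})-X(\phi_j)\big)\cot\frac{\phi_{j+1}-\phi_j}2\Big]. \tag{14}
$$
Direct substitution shows that
$$
\beta_\Phi=0\ \text{on }\mathcal T_1,\qquad\beta_\Phi(e^{-2i\phi})=-\frac i2\sum_j(z_{j+1}-z_j)^2. \tag{15}
$$

### B. A nearly invariant volume

We claim that there is a smooth $F$ near the regular polygons such that, on $\delta$-balanced configurations,
$$
\beta_F=0\ \text{on }\mathcal T_1,\qquad|\beta_F(X)|\le C\|X\|\delta^{L-k}\quad(X\in\mathcal D_k,\ 0\le k\le L). \tag{16}
$$
For $n=2$ we take $F=\Phi$. Let $n\ge3$, and write $\phi_j=2\pi j/n+y_j$.

We first construct a polynomial $F_0(y)$ with $\beta_{F_0}(X)=O(|y|^{L-k})$ on every $\mathcal D_k$, descending in $k$. The choice $F_0=0$ works for $k=L$. It also works for $k=L-1$, because elements of $\mathcal D_{L-1}$ have degree below $n$ and hence satisfy $\sum_jX'(2\pi j/n)=0$.

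Suppose that the estimate holds above level $k\le L-2$, and put $d=L-k-1$. For $X\in\mathcal D_k\subset\mathcal D_{k+1}$,
$$
\beta_{F_0}(X)=B(X)+O(|y|^{d+1}),
$$
where $B(X)$ is a homogeneous polynomial of degree $d$. Let $X^0=(X(2\pi j/n))_j\in\mathbb R^n$. For $X,Y\in\mathcal D_k$, the left side of Eq. (12) is $O(|y|^d)$ by Eq. (11). Comparing terms of degree $d-1$ gives
$$
X^0\cdot\nabla B(Y)=Y^0\cdot\nabla B(X). \tag{17}
$$

Moreover, $B(X)$ depends only on $X^0$. Indeed, $n\ge2(2^{L-2}+1)$, and a nonzero element of $\mathcal D_k$ has at most $2(2^k+1)$ zeros. So $X\ne0$ and $X^0=0$ can occur only if $k=L-2$, $n=2(2^k+1)$, and $X$ is a multiple of $\sin(n\phi/2)$. At that step $d=1$ and $F_0$ is still zero. Since $n$ is even,
$$
\beta_0\big(\sin\tfrac{n\phi}2\big)=\frac n2\sum_j(-1)^j\cos\frac{ny_j}2=O(|y|^2),
$$
and hence $B(X)=0$.

Equation (17) now says that $B$ is a closed one-form along the subspace $\{X^0:X\in\mathcal D_k\}$. The Poincaré lemma, with complementary coordinates as parameters, gives a homogeneous polynomial $F'$ of degree $d+1$ with $X^0\cdot\nabla F'=B(X)$. Adding $F'$ to $F_0$ establishes the estimate at level $k$. It changes every $\beta_{F_0}(X)$ by $O(|y|^d)$, so the estimates at higher levels survive. This completes the induction.

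It remains to make $\beta$ vanish exactly on $\mathcal T_1$. The flows of $\mathcal T_1$ generate the Möbius group, which acts simply transitively on positively ordered triples. Let $\Pi$ move a configuration by the Möbius map that sends its first three points to $0$, $2\pi/n$, and $4\pi/n$. Set
$$
F=\Phi+(F_0-\Phi)\circ\Pi .
$$
By Eq. (15), $\beta_F=0$ on $\mathcal T_1$.

For $X\in\mathcal T_1$ we have $\hat X(F_0-\Phi)=-\beta_{F_0}(X)=O(|y|^L)$. The map $\Pi$ moves $y$ by the unit time flow of such a field of size $O(|y|)$. Hence the smooth function $F-F_0$ is $O(|y|^{L+1})$, and its gradient is $O(|y|^L)$. All the estimates therefore pass from $F_0$ to $F$. Both $F$ and the spaces $\mathcal D_k$ are rotation invariant, so Eq. (16) follows.

### C. The bound

Use Eq. (8) with $r=L+2$. The term $\omega+v_1$ lies in $\mathcal T_1$ and contributes nothing. For $d\ge2$ we have $d\le2^{d-2}+1$, so $v_d\in\mathcal D_{d-2}$. For $\epsilon\le\delta$, Eq. (16) gives
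$$
|\beta_F(\omega+v)|\le C|p|\mu\Big(\sum_{d=2}^{L+2}\epsilon^{d-2}\delta^{L-d+2}+\epsilon^{L+1}\Big)\le C'\delta^L|p|\mu .
$$
By Eq. (13), $\sum_j\lambda_j\le C'\delta^L\mathcal P$. This proves the upper bound in Result 1.

## V. THEORY OF SIGNAL DESIGN

We build a periodic signal whose phase map over one period is $\mathrm{id}-\delta\sin n\phi+O(\delta^2)$. It suffices to achieve amplitude $O(\epsilon)$ and tolerance $O(\delta)$, since both parameters can afterwards be divided by the same constant. Throughout this section, $\epsilon\le\delta$ and $r=L+3$.

### A. Elementary blocks

Let $f(s)$ be smooth and real, with period a multiple of $2\pi$ and $\langle fe^{-is}\rangle=0$. Brackets $\langle\cdot\rangle$ denote the mean. Let $\eta_f$ be the periodic solution of $\omega\eta_f'=(i\omega-2)\eta_f+f$, and assume
$$
\mathcal B=\langle f\eta_fe^{-2is}\rangle\ne0 .
$$
For example, $f=1+\cos2s$ gives $\mathcal B=2/(4+\omega^2)$.

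A *block* is the signal
$$
p=\epsilon af(s-\alpha)+\epsilon^2a_1\cos(s-\alpha_1),\qquad s=(\omega+\epsilon^2a_0)t, \tag{18}
$$
applied from $t=0$ for a whole number of periods of $f$. Its *model map* is the resulting flow map of $\dot\phi=\omega+\sum_{d\le r}v_d$, where the $v_d$ are computed with $p=0$ for $t<0$.

Put $\psi=\phi-s$. The only term of order $\epsilon$ in $\dot\psi$ is $y(\psi,t)=\epsilon af(s-\alpha)Z(\psi+s)$, and its integral over a period vanishes at fixed $\psi$. Its second Picard iterate over a period therefore equals $\frac12\iint_{t'<t}[y(t'),y(t)]$. This is independent of $\psi$, because the bracket of two pure first harmonics is constant. Also, $\eta=\epsilon a\eta_f(s-\alpha)+O(\epsilon^2+\epsilon e^{-2t})$.

Let $\omega T_f$ be the period of $f$. By Eq. (9), one period starting at time $t$ acts as
$$
\psi\mapsto\psi+\epsilon^2T_fX(\psi)+O(\epsilon^3+\epsilon^2e^{-2t}) \tag{19}
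$$
in every $C^m$ norm. Here
$$
X=c_fa^2-a_0+\tfrac12a_1Z(\psi+\alpha_1)-\tfrac12|b|^2a^2\operatorname{Im}\big(\mathcal Be^{-2i(\psi+\alpha)}\big), \tag{20}
$$
with a constant $c_f$. Every $X\in\mathcal T_2$ arises from a choice of the five parameters.

We say that the block has *slow duration* $\tau$ if it lasts $\lfloor\tau/(\epsilon^2T_f)\rfloor$ periods. For $\tau=\delta$, Eq. (19) shows that its model map is
$$
g_X=\mathrm{id}+\delta X+O(\delta^2) \tag{21}
$$
in every $C^m$ norm. At intermediate times the map is within $O(\delta)$ of a rotation.

We precede each block by a pause, with $p=0$, of length $r\ln(1/\epsilon)+O(1)$. A pause acts on the phase as an exact rotation $R_\theta$. Its length can be adjusted to give any $\theta$, and we take $\theta=0$ unless stated otherwise.

By (ii) and (iii) of Sec. III, the true and model vector fields differ during the block by $O(\epsilon^{r+1}+\epsilon^re^{-t})$ in $C^1$. The block lasts $O(\epsilon^{-2})$, and the model flow and its inverse have bounded first and second derivatives. Hence, whatever signal came earlier, the true phase map is $g_X+O(\epsilon^{r-1})$ in $C^1$.

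### B. Undoing a block

We need $g_X^{-1}$ to high accuracy, whereas $g_{-X}$ supplies it only up to $O(\delta^2)$. The remedy is to repeat the block itself between nonresonant rotations.

First we bound the harmonics of $g_X$. Consider the model equation for complex $\psi$ with $e^{|\operatorname{Im}\psi|}\le\varrho=c_0\delta^{-1/2}$. There $v_d$ and its derivative are $O((\epsilon\varrho)^d)$, and $\epsilon\varrho$ is small. Since the first order term integrates to zero, one period displaces $\psi$ by $O(\epsilon^2\varrho^2)$. The whole block displaces it by $O(c_0^2)$.

For a small constant $c_0$, the function $g_X-\mathrm{id}$ is therefore holomorphic and bounded by 1 in $|\operatorname{Im}\psi|<\ln\varrho-1$. Its $l$th Fourier coefficient is at most $(C\delta)^{|l|/2}$. Together with Eq. (21), this gives
$$
g_X=\mathrm{id}+\delta u+O(\delta^r)
$$
in $C^2$, with $u$ in a bounded subset of $\mathcal T_{2r}$.

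Let $M=2r^2$. Treating $u$ as a parameter, we seek $H=\mathrm{id}+\sum_{d=1}^{r-1}\delta^dH_d$ and $\theta=2\pi/M+\sum_{d=1}^{r-1}\delta^d\theta_d$ such that
$$
H(\phi)+\delta u(H(\phi))+\theta=H(\phi+2\pi/M)+O(\delta^r).
$$
At order $d$ this reads
$$
H_d(\phi+2\pi/M)-H_d(\phi)=\theta_d+N_d(\phi),
$$
where $N_d\in\mathcal T_{2rd}$ is determined by the lower orders. Since $2rd<M$, the choice $\theta_d=-\langle N_d\rangle$ gives a bounded solution $H_d\in\mathcal T_{2rd}$.

Thus $R_\theta g_X$ is conjugate to $R_{2\pi/M}$ up to $O(\delta^r)$, and its $M$th power is $\mathrm{id}+O(\delta^r)$. Consequently, in $C^1$,
$$
g_X^{-1}=(R_\theta g_X)^{M-1}R_\theta+O(\delta^r). \tag{22}
$$

Each *letter* $g_X^{\pm1}$ can therefore be realized by a signal with $C^1$ error $O(\delta^{r-1})$. The phase map stays within $O(\delta)$ of a rotation meanwhile. The time required is $O(\delta\epsilon^{-2})$, including the pauses, because $\delta\epsilon^{-2}\ge\epsilon^{-1}$.

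### C. Higher harmonics

For each fixed $X\in\mathcal D_k$ there is a word of length $O(\delta^{-k})$, in a fixed finite set of letters, whose product is
$$
w_X=\mathrm{id}+\delta X+O(\delta^2). \tag{23}
$$
All its partial products are $\mathrm{id}+O(\delta)$. Both estimates hold in every $C^m$ norm.

For $k=0$ this is Eq. (21). If it holds for $X$ and $Y$, the suitably ordered group commutator of $w_X$ and $w_Y$ equals
$$
\mathrm{id}+\delta^2[X,Y]+O(\delta^3).
$$
Repeating it $\lfloor1/\delta\rfloor$ times gives Eq. (23) for $[X,Y]$, and multiplies the length by $O(1/\delta)$. A partial product consists of a power of the commutator followed by part of one commutator, so it is still $\mathrm{id}+O(\delta)$. Sums of brackets are obtained by concatenation. Equation (11) completes the induction.

### D. The complete signal

Take $X=-\sin n\phi\in\mathcal D_L$, realize its word letter by letter, and repeat the signal periodically. The period is $T=O(\delta^{1-L}\epsilon^{-2})$.

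To control the accumulated error, write the true map after $i$ letters as $w_i\circ E_i$, where $w_i$ is the ideal partial product. The maps $w_i^{\pm1}$ are bounded in $C^2$, so $E_{i+1}\circ E_i^{-1}=\mathrm{id}+O(\delta^{r-1})$ in $C^1$. There are $O(\delta^{-L})$ letters, and $r-1-L=2$. The true map over one period is therefore
$$
\phi\mapsto\phi-\delta\sin n\phi+O(\delta^2)\quad\text{in }C^1 .
$$

This map has attracting fixed points $2\pi j/n+O(\delta)$, with multipliers $1-n\delta+O(\delta^2)$. The graph $\Sigma$ is $T$-periodic, so they give periodic solutions of Eq. (1). These solutions are $O(\delta)$-balanced at all times, and
$$
\lambda_j\ge\frac{n\delta}{2T}\ge C^{-1}\epsilon^2\delta^L .
$$
Result 1 is proved. The only other fixed points are $n$ repellers at $(2j+1)\pi/n+O(\delta)$. On the invariant circle, each cluster thus attracts an arc of length $2\pi/n+O(\delta)$.

## VI. USE OF POLYNOMIAL FEEDBACK

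### A. Rate of a rigid state

For a rigid state put $\Omega=2\pi/T$, $s=\Omega t$, and $\psi=\phi_0-s$. Choose the time origin so that $\langle\psi\rangle=0$. By Eq. (6), $\sigma$, $\psi$, and $\Omega-\omega$ are $O(\epsilon)$.

A $2\pi$-periodic function is of *class $l$* if it contains only harmonics $e^{ims}$ with $m\equiv l\pmod n$. We write $f_{[l]}$ for the class $l$ part of $f$. Since $A_0(t)$ and $A_0(t+T/n)$ solve the same equation, $p$ is of class 0.

Consider the periodic problem
$$
\begin{aligned}
\Omega\sigma'&=-2\sigma-(1+\sigma)(W+\tilde W),\\
\Omega\psi'&=-G+(\bar bW-b\tilde W)/(2i),\qquad\langle\psi\rangle=\alpha,
\end{aligned} \tag{24}
$$
where $W=q(1+\sigma)^{b/2}e^{-i\psi}$ and $\tilde W=\tilde q(1+\sigma)^{\bar b/2}e^{i\psi}$. The unknowns are the Lipschitz function $\mathbf u=(\sigma,\psi)$ and the number $G$.

At $q=\tilde q=0$ the linearization is invertible. The implicit function theorem gives a unique solution near $\mathbf u=(0,\alpha)$, $G=0$, analytic in the small bounded functions $q$ and $\tilde q$. The rigid state is the case $q=pe^{-is}$, $\tilde q=pe^{is}$, $\alpha=0$, and $G=\Omega-\omega$.

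A shift of $\psi$ can be absorbed in $q$ and $\tilde q$. Hence
$$
G=\sum_{d,d'}G_{d,d'}(q,\tilde q)\,e^{-i(d-d')\alpha},
$$
with $G_{d,d'}$ homogeneous of bidegree $(d,d')$. Write $Q_d(p)=G_{d,0}(pe^{-is})$. For real $p$, the term $G_{0,d}$ is its complex conjugate.

Each term is invariant under translation of $s$. Translation by $2\pi/n$ shows that, for $p$ of class 0, $G_{d,d'}$ vanishes unless $d-d'\equiv0\pmod n$. Likewise, its derivative with respect to $p$ in a direction $f$ of class $l$ vanishes unless $d-d'\equiv l$. At $\alpha=0$ we obtain
$$
\partial_\alpha G=2n\operatorname{Im}Q_n(p)+O(\epsilon^{n+1}), \tag{25}
$$
$$
DG[f]=\Gamma_l(p)[f]+O(\epsilon^l\|f\|),\qquad1\le l\le n/2 . \tag{26}
$$
Here $\Gamma_l(p)[f]=DQ_l(p)[f]$ for $l<n/2$. For $l=n/2$ the term $\overline{DQ_l(p)[\bar f]}$ is added.

Let $J$ be the Jacobian of Eq. (6) along the orbit at fixed $p$. Put $\mathcal L=\Omega\partial_s-J$, $\mathbf e=(0,1)$, and $\mathbf g=(U,V)$. The operator $\mathcal L$ is within $O(\epsilon)$ of $\Omega\partial_s+\operatorname{diag}(2,0)$. It has a simple eigenvalue near zero, which is the rate $\lambda$. The corresponding left eigenfunctional $\mathcal Y$, normalized by $\mathcal Y(\mathbf e)=1$, is uniformly bounded.

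Differentiating Eq. (24) gives
$$
\mathcal L\,\partial_\alpha\mathbf u=-(\partial_\alpha G)\mathbf e,\qquad
\mathcal L\,D\mathbf u[f]=\mathbf gf-DG[f]\,\mathbf e .
$$
Applying $\mathcal Y$ and using $\partial_\alpha\mathbf u=\mathbf e+O(\epsilon)$, we find
$$
\lambda=-2n\operatorname{Im}Q_n(p)+O(\epsilon^{n+1}),\qquad
\mathcal Y(\mathbf gf)=DG[f]+O(\epsilon^n\|f\|). \tag{27}
$$
This proves Result 2(i). Within the stated errors, the $Q_d$ may be evaluated at $\Omega=\omega$, and we do so from now on.

### B. Existence and stability in the closed loop

On the free cycle, one oscillator contributes
$$
h(s)=\sum_{d=0}^Sk_d\cos^d(s-\omega\tau_d)
$$
to the sum in Eq. (3). Every $h\in\mathcal T_S$ has this form: one matches harmonics from the highest downward, as in Sec. IV A of Ref. [1].

A rigid state of the closed loop solves Eq. (24) with $\alpha=0$, $G=\Omega-\omega$, and
$$
p=K\Big(\sum_dk_dx(s-\Omega\tau_d)^d\Big)_{[0]} .
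$$
These equations are continuously differentiable in $(\mathbf u,\Omega)\in C^1\times\mathbb R$, with values in $C^0$. At $K=0$ they have the invertible linearization used above. Hence the state exists for small $K$, with $p=Kh_{[0]}+O(K^2)$ and
$$
\lambda=-2nK^n\operatorname{Im}Q_n(h_{[0]})+O(K^{n+1}). \tag{28}
$$

Perturbations that sum to zero within every cluster do not change $p$ to first order. Their exponents are $-\lambda$ and $-2+O(K)$.

The complementary perturbations move whole clusters. At $K=0$ they have the Floquet multiplier 1 with multiplicity $n$, and all other multipliers lie strictly inside the unit circle. A sufficiently high power of the monodromy operator is compact and norm continuous in $K$. Only those $n$ multipliers therefore need to be followed.

Perturb cluster $j$ by $e^{-\gamma t}e^{-2\pi ilj/n}\mathbf w(s+2\pi j/n)$, with $\mathbf w$ periodic. The linearized equations reduce to
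$$
(\mathcal L-\gamma)\mathbf w=K\mathbf g\,f_{[l]},\qquad
f=\sum_{d\ge1}dk_de^{\gamma\tau_d}\big(x^{d-1}\nabla x\cdot\mathbf w\big)(s-\Omega\tau_d).
$$
For each $l$, the implicit function theorem gives a solution $\gamma_l=O(K)$, $\mathbf w=\mathbf e+O(K)$, locally unique up to normalization. These $n$ perturbations are independent. Time translation gives $\gamma_0=0$, and conjugation gives $\gamma_{n-l}=\bar\gamma_l$.

Now $f=h'+O(K)$. Applying $\mathcal Y$ and using Eqs. (26) and (27), we obtain
$$
\gamma_l=-K^l\,\Gamma_l(h_{[0]})[h'_{[l]}]+O(K^{l+1}),\qquad1\le l\le n/2 . \tag{29}
$$
A periodic orbit of a retarded equation is orbitally asymptotically stable if the multiplier 1 is simple and all others lie inside the unit circle [15]. It thus suffices to find $h$ with
$$
\operatorname{Im}Q_n(h_{[0]})<0,\qquad\operatorname{Re}\Gamma_l(h_{[0]})[h'_{[l]}]<0\quad(1\le l\le n/2). \tag{30}
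$$

The Appendix supplies a real trigonometric polynomial $p_0$ of class 0 and integers $m_l\equiv l\pmod n$ such that
$$
Q_n(p_0)\ne0,\qquad DQ_l(p_0)[e^{im_ls}]\ne0\quad(1\le l\le n/2). \tag{31}
$$
Translating $p_0$ and $f$ by $a$ multiplies $Q_n(p_0)$ by $e^{ina}$ and $DQ_l(p_0)[f]$ by $e^{ila}$. The choice $h_{[0]}=p_0(\cdot+a)$ therefore meets the first condition in Eq. (30) for an open interval of $a$.

If $n$ is even, one of $f=\cos m_{n/2}s$ and $f=\sin m_{n/2}s$ has $DQ_{n/2}(p_0)[f]\ne0$. Choose $a$ in the interval so that the translated value has nonzero real part. Then take $h'_{[n/2]}=\pm f(\cdot+a)$ with the required sign.

For $l<n/2$, take $h'_{[l]}$ to be a suitable complex multiple of $e^{im_ls}$, and put $h_{[-l]}=\overline{h_{[l]}}$. Equation (30) now holds. The Appendix also shows that $\deg p_0\le n$ and $m_l=l$ are possible for all but finitely many $\omega$, which gives $S=n$. Result 2(ii) follows.

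## VII. UNRESTRICTED CLUSTER MOTION

### A. Bound by the power

We use Eq. (13) with $F=\Phi$, which is bounded because the clusters remain separated. By Taylor's theorem, each summand in Eq. (14) is at most $C\|X\|_{C^2}$ times the distance between its two phases. These distances sum to at most $2\pi$, so $|\beta_\Phi(X)|\le C\|X\|_{C^2}$ uniformly in $n$. Equations (8), (9), and (15), with $r=2$, give
$$
\beta_\Phi(\omega+v)=\tfrac14|b|^2\operatorname{Re}\big(p\eta e^{-2i\omega t}\xi\big)+O(\epsilon|p|\mu),\qquad
\xi=e^{2i\omega t}\sum_j(z_{j+1}-z_j)^2. \tag{32}
$$

The $z_j$ form a convex polygon inscribed in the unit circle. In any direction, the projections of its sides have length at most 2 and total length at most 4. Their squares thus sum to at most 8, which implies $|\xi|\le8$. The perimeter is at most $2\pi$ and $v=O(\epsilon)$, so $|\dot\xi|\le C\epsilon$.

Insert the definition of $\eta$, so that the integral of the main term becomes a double integral with the kernel of Eq. (4). Cut the time axis into intervals of length $\ell=\epsilon^{-1/2}$. Freezing $\xi$ on each interval causes an error $O(\epsilon\ell)\int p^2$, up to a bounded term.

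Averaged over the position of the cuts, two times $t,t'$ are separated with probability at most $|t-t'|/\ell$. For some position, dropping all separated pairs therefore causes an error $O(1/\ell)\int p^2$. By Eq. (4), what remains is at most $\frac14|b|^2\cdot8\kappa\int p^2$ in modulus. This proves Eq. (5).

### B. Sharpness

Take a smooth, compactly supported $u$ that nearly attains the supremum (4). Subtract a long, low wave train of frequency $\omega$, arbitrarily small in $L^2$, so that $\int ue^{-i\omega t}dt=0$. Repeating $u$ with a long period in $(2\pi/\omega)\mathbb N$ gives a function $f$ admissible in Sec. V A, with
$$
\kappa_f=|\mathcal B|/\langle f^2\rangle>\kappa' .
$$

Consider a block of fixed slow duration $\tau$. As $\epsilon\to0$, Eq. (19) shows that its phase map tends in $C^1$ to the time $\tau$ flow of $X$. By Eq. (20), its energy $\int p^2$ tends to $2\tau/(|b|^2\kappa_f)$ times the amplitude of the second harmonic of $X$. Fields in $\mathcal T_1$ thus cost no energy in the limit.

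Fix a small $\rho>0$. For each $j$ put $\psi=\phi-2\pi j/n$ and apply three blocks:

1. the field $\sin\psi$ for slow duration $\ln(1/\rho)$;
2. the field $-\sin2\psi-2\sin\psi$ for slow duration 1;
3. the field $-\sin\psi$ for slow duration $\ln(1/\rho)$.

In the coordinate $y=\rho^{-1}\tan(\psi/2)$, their limiting composition is the unit time flow of
$$
\dot y=-\frac{4y}{1+y^2}.
$$
It fixes $y=0$ with multiplier $e^{-4}$. Away from $\psi=0$, it is $\mathrm{id}+O(\rho^2)$ in $C^1$ in the phase coordinate.

Compose these $n$ maps. In the coordinate $y$ at the $j$th point, the other $n-1$ maps tend locally to the identity in $C^1$ as $\rho\to0$. The composition therefore has a fixed point near each $2\pi j/n$, with multiplier tending to $e^{-4}$.

For fixed small $\rho$, these fixed points persist for the periodically repeated signal when $\epsilon$ is small. The energy per period tends to $2n/(|b|^2\kappa_f)$. Hence every $\lambda_j/\mathcal P$ can be made arbitrarily close to $2|b|^2\kappa_f/n$. Rescaling $\epsilon$ by a constant restores $|p|\le\epsilon$ and completes the proof of Result 3.

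## VIII. CONCLUDING REMARKS

A sinusoidal phase response does not prevent weak polynomial feedback from stabilizing $n$ clusters of Stuart–Landau oscillators. The feedback of Ref. [1] reaches the order $\epsilon^n$, and no controller does better with a rigid state. For two, three, and four clusters, no state of comparable regularity has a better order either.

Beyond four clusters, rigidity is the limiting factor. A rigid state gains one harmonic for each power of $\epsilon$. Slow modulation nearly doubles the highest available harmonic for each power of the tolerance, and Sec. IV shows that no signal does better.

The results have several limitations. The constants in Results 1 and 2 depend on $n$ and have not been optimized. Noise and heterogeneity are excluded, and would compete with rates this small. A physical oscillator near a Hopf bifurcation also has small higher harmonics in its response [6], which dominate at sufficiently weak gain. Finally, the optimal signals of Secs. V and VII are open-loop. We have not determined whether feedback of the form (3) can attain the rate (2) through a nonrigid state.

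## APPENDIX: NONVANISHING OF THE RESONANT COEFFICIENTS

We prove Eq. (31). In Eq. (24) set $\tilde q=0$, $\alpha=0$, $\Omega=\omega$, and $\chi=i\psi$. With $E=(1+\sigma)^{b/2}e^{-\chi}$ and $W=qE$, the equations become
$$
\omega\sigma'+2\sigma=-(1+\sigma)W,\qquad
\omega\chi'=\tfrac12\bar b\,(W-\langle W\rangle),\qquad
G=\frac{\bar b}{2i}\langle W\rangle .
$$

Fix $1\le d\le n$ and take $q=\sum_{k=1}^du_ke^{i\nu_ks}$. Here $\nu_1,\dots,\nu_{d-1}\equiv-1\pmod n$ and $\sum_k\nu_k=0$. For $I\subset\{1,\dots,d\}$, put $\nu_I=\sum_{k\in I}\nu_k$ and $\zeta_I=i\omega\nu_I$. If $I$ is nonempty and proper, then $\nu_I\ne0$. Indeed, either $I$ or its complement omits $d$, and that set has between 1 and $n-1$ elements.

Let a subscript $I$ denote the coefficient of $e^{i\nu_Is}\prod_{k\in I}u_k$. Then
$$
W_I=\sum_{k\in I}E_{I\setminus k},\qquad
\sigma_I=-\frac{[(1+\sigma)W]_I}{2+\zeta_I},\qquad
\chi_I=\frac{\bar bW_I}{2\zeta_I}, \tag{A1}
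$$
where the last two formulas are used for nonempty proper $I$. Thus $W_{\{1,\dots,d\}}$ is a rational function $\mathcal R_d(\zeta_1,\dots,\zeta_{d-1})$ whose coefficients depend only on $c$. We have $\mathcal R_1=1$.

For $d\ge2$, restrict to the diagonal $\zeta_1=\dots=\zeta_{d-1}=\zeta$. At $\zeta=-2$, the only vanishing denominators in Eq. (A1) are those of
$$
\sigma_{\{k\}}=-\frac1{2+\zeta},\qquad k<d .
$$
By induction on $|I|$, the coefficient $E_I$ has a pole of order at most $|I|$ there. The coefficients $W_I$, $\chi_I$, and all the other $\sigma_I$ have order at most $|I|-1$. A pole of order $d-1$ in $\mathcal R_d$ can therefore come only from the product of these $d-1$ singletons in $E_{\{1,\dots,d-1\}}$. That term is
$$
\frac b2\Big(\frac b2-1\Big)\cdots\Big(\frac b2-d+2\Big)\Big(\frac{-1}{2+\zeta}\Big)^{d-1}.
$$
It is nonzero because $\operatorname{Re}(b/2)=1/2$.

Hence $\mathcal R_d$ is not identically zero, even on the diagonal. A nonzero polynomial cannot vanish on a product of infinite sets, so for every $\omega$ some admissible integers $\nu_k$ give $\mathcal R_d\ne0$. For all but finitely many $\omega$, the choice $\nu_1=\dots=\nu_{d-1}=-1$ does so for every $d\le n$.

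In $p=qe^{is}$, the first $d-1$ terms are of class 0. The last has frequency $m_d=\nu_d+1\equiv d\pmod n$. Choose $S$ to bound all these frequencies in modulus, for all $d\le n$. Then each polynomial $p_0\mapsto DQ_d(p_0)[e^{im_ds}]$ is nonzero on the complex trigonometric polynomials of class 0 and degree at most $S$. The case $d=n$ shows that $Q_n$ is nonzero on the same space.

A nonzero complex polynomial remains nonzero on a real form of its domain. A generic real $p_0$ therefore satisfies all of Eq. (31). When $\nu_1=\dots=\nu_{d-1}=-1$, we have $m_d=d$ and may take $S=n$.

## REFERENCES

[1] H. Kori, C. G. Rusin, I. Z. Kiss, and J. L. Hudson, Chaos **18**, 026111 (2008); arXiv:0806.0705.

[2] I. Z. Kiss, C. G. Rusin, H. Kori, and J. L. Hudson, Science **316**, 1886 (2007).

[3] K. Okuda, Physica D **63**, 424 (1993).

[4] S. Watanabe and S. H. Strogatz, Phys. Rev. Lett. **70**, 2391 (1993); Physica D **74**, 197 (1994).

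[5] S. A. Marvel, R. E. Mirollo, and S. H. Strogatz, Chaos **19**, 043104 (2009); J. R. Engelbrecht and R. Mirollo, Chaos **24**, 013114 (2014).

[6] H. Kori, Y. Kuramoto, S. Jain, I. Z. Kiss, and J. L. Hudson, Phys. Rev. E **89**, 062906 (2014); arXiv:1401.4803.

[7] F. P. Kemeth, S. W. Haugland, and K. Krischer, "Cluster singularity: the unfolding of clustering behavior in globally coupled Stuart-Landau oscillators," arXiv:1807.11231.

[8] I. León and D. Pazó, Phys. Rev. E **100**, 012211 (2019); arXiv:1907.02276.

[9] Y. Baibolatov, O. E. Omel'chenko, and M. Rosenblum, "Cluster dynamics in a two-group Stuart-Landau model analyzed by the second-order phase reduction," arXiv:2606.04668.

[10] R. Muolo, H. Nakao, and C. Bick, "Physical and emergent nonpairwise interactions in oscillator networks: from higher-order phase reduction to coupling design," arXiv:2609.20632.

[11] A. Zlotnik and J.-S. Li, "Optimal subharmonic entrainment," arXiv:1401.1863.

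[12] V. I. Arnold, Russian Math. Surveys **38**(4), 215 (1983).

[13] J.-S. Li, I. Dasanayake, and J. Ruths, IEEE Trans. Autom. Control **58**, 1919 (2013).

[14] F. Jean and D. Prandi, "Complexity of control-affine motion planning," arXiv:1309.2571.

[15] J. K. Hale and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations* (Springer, New York, 1993), Chaps. 8 and 10.
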